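# The Constrained Shapley Value as Its Own Filter: Tight Bounds for Recursive Example Elimination under Coverage Utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—The constrained Shapley value (CSV) scores $n$ candidate in-context examples using only prompts of at most $k$ examples. These scores depend on the candidate pool. We ask what happens when CSV filters its own pool: delete the lowest scorer, recompute, and repeat until $k$ examples remain. Ranking once by CSV can lose a factor $\Omega(\min\{k,n/k\})$ against the best prompt, and recursive deletion by the ordinary Shapley value can lose $\Omega(\sqrt{n/k})$. In contrast, recursive deletion by CSV loses only $O(\log(2k)\log(2n/k))$ on every monotone submodular utility. For coverage utilities we determine the worst case up to constants. If $L=\ln(n/k)$ is sufficiently large and $k\ge L$, it is $\Theta(\min\{\ln k,L\}\sqrt L/(\ln L)^{3/2})$. In the same setting, ignoring contributions to prompts of fewer than $k/L$ examples lowers the loss to $\Theta(\sqrt{L/\ln L})$. No fixed nonnegative weighting of the prompt sizes up to $k$ achieves a smaller order.**

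***Index Terms*—In-context example selection, Shapley value, Recursive elimination**

## I. Introduction

A large language model (LLM) can match entities or repair table entries after seeing a few worked examples. Its accuracy depends on which examples it sees, and a prompt holds only a small part of the available pool.

**The constrained Shapley value.** Liang et al. [1] select $k$ examples by truncating the Shapley value [2] to coalitions that fit in a prompt and keeping the $k$ highest scorers. They motivate the truncation by prompt size and cost, and leave the quality of the selected prompt to future analysis. They also compute CSV inside a pool that a separate retrieval step has already narrowed.

**Recursive elimination.** Narrowing the pool changes the scores, while the truncation level stays at $k$. CSV could therefore do the narrowing itself, one deletion at a time. Procedures of this kind have been used as feature selection heuristics [3]. We ask: *how good is the prompt that survives, and does the truncation help or hurt?*

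**Limitations of existing guarantees.** For arbitrary utilities, Shapley ranking need not beat random selection [4]. For monotone submodular utilities, the known guarantee for ranking by a semivalue depends on curvature and vanishes at curvature one [5]. Two useful examples that duplicate each other already give curvature one.

Example 1: *Suppose $k$ candidates are copies of one good example, and all others are somewhat weaker but mutually complementary. In a large pool the copies rarely meet in a random prompt, so CSV selects all of them. As the pool shrinks they meet more often, and their recomputed scores fall.*

**Challenges.** (i) *Deletion is permanent.* A useful example may be deleted because it looks redundant, and its substitutes may be deleted later. (ii) *The process is long.* This can happen again in each of the $\log_2(n/k)$ halvings of the pool.

**Contributions.** The *loss* of a rule is the optimal utility divided by the utility of its output. Write $L=\ln(n/k)$.

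(i) Truncation alone and recomputation alone each permit polynomial loss. Together they give loss $O(\log(2k)\log(2n/k))$ on all monotone submodular utilities (Propositions 1 and 2).

(ii) For coverage utilities, sufficiently large $L$ and $k\ge L$, the worst-case loss of CSV elimination is
$$\Theta\!\left(\frac{\min\{\ln k,L\}\sqrt L}{(\ln L)^{3/2}}\right).$$
For $k=\lfloor n^a\rfloor$ with fixed $0<a<1$, this is $\Theta((\log n/\log\log n)^{3/2})$ (Propositions 4 and 5).

(iii) Under the assumptions of (ii), a CSV that is also truncated from below has loss $\Theta(\sqrt{L/\ln L})$. This order is optimal among all fixed nonnegative weightings of prompt sizes up to $k$ (same propositions).

These results describe what ranking by value can achieve. If only a good prompt is wanted, forward greedy selection has constant loss on these utilities [6].

## II. Preliminaries

Let $D$ be a set of $n$ candidates and $U$ a utility with $U(\emptyset)=0$. Write $U(i\mid S)=U(S\cup\{i\})-U(S)$. Let $O$ maximize $U$ over sets of size at most $k$, and put $\mathrm{OPT}=U(O)$.

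**Definition 1.** *(Monotone Submodular Utility): $U(i\mid S)\ge U(i\mid S')\ge0$ whenever $S\subseteq S'$.*

**Definition 2.** *(Coverage Utility): There are finitely many validation records $v$ with weights $w_v\ge0$. Candidate $i$ helps a set $V_i$ of records, and $U(S)$ is the weight of $\bigcup_{i\in S}V_i$.*

Coverage utilities are monotone submodular. They model accuracy when one suitable demonstration suffices to answer a record. Throughout, $c,C,C_1,\dots$ denote positive absolute constants.

### A. Problem Statement

For a pool $A\subseteq D$, let $\mu_j(A)$ be the mean of $U$ over its $j$-subsets. For $i\in A$, let $\Delta_j(i,A)$ be the mean of $U(i\mid S)$ over the $j$-subsets $S$ of $A\setminus\{i\}$. Then
$$\frac1{|A|}\sum_{i\in A}\Delta_j(i,A)=\mu_{j+1}(A)-\mu_j(A).\tag{1}$$
For submodular $U$, $\Delta_j$ is nonincreasing in $j$, so $\mu_j$ is concave in $j$.

**Definition 3.** *(Size Weighting): A size weighting is a nonzero vector $\alpha=(\alpha_0,\dots,\alpha_{k-1})\ge0$. It may depend on $n$ and $k$, but not on the current pool. Its score is*
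$$\phi_i(A)=\sum_{j=0}^{k-1}\alpha_j\Delta_j(i,A).$$
*The $\beta$-trimmed CSV has $\alpha_j=1$ if $j+1\ge k/\beta$, and $\alpha_j=0$ otherwise.*

For $\beta=k$ nothing is trimmed, and $\phi_i(A)$ is $|A|$ times the CSV of [1] in the pool $A$.

**Algorithm 1** Recursive Elimination

1. $D_n\leftarrow D$;
2. **for** $m=n$ down to $k+1$ **do**
3. &emsp;choose $i\in D_m$ minimizing $\phi_i(D_m)$, and set $D_{m-1}\leftarrow D_m\setminus\{i\}$;
4. **return** $D_k$.

A run is *$\epsilon$-accurate* if each deleted candidate has score at most $\epsilon$ above the current minimum. We call the integers in $(n2^{-t-1},n2^{-t}]$ *block $t$*.

**Problem 1.** *Determine the worst-case loss $\mathrm{OPT}/U(D_k)$ of Algorithm 1 with CSV, and with the best size weighting.*

### B. Truncation and Recomputation Are Both Needed

**Proposition 1.** *(Two Baselines) Let $n\ge2k$. There are coverage utilities on which:*

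*(a) selecting the top $k$ CSVs in $D$ has loss at least $\frac13\min\{k,n/k\}$;*

*(b) recursive elimination by the ordinary Shapley value has loss at least $\frac12\lfloor\sqrt{n/k-1}\rfloor$.*

*Proof.* (a) Let $k$ twins help one common record of weight $a=2+k^2/n$. Each other candidate helps a private unit record and has score $k$. A random $k$-set contains a twin with probability $\pi\ge1-e^{-k^2/n}\ge k^2/(n+k^2)$. Applying (1) to the common record shows that each twin has score $a\pi n/k>k$. The twins are selected and have utility $a$, whereas $\mathrm{OPT}\ge k$.

(b) Put $z=\lfloor\sqrt{n/k-1}\rfloor$. Let $k$ planted candidates help disjoint sets of $z$ unit records. Each other candidate helps a private unit record and one of those $kz$ records, with at least $z$ such candidates per record. The Shapley value divides each record equally among its helpers. Planted candidates thus have value below one, and the others have value above one, until all planted candidates are deleted. The output has utility at most $2k$, whereas $\mathrm{OPT}\ge kz$. □

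### C. Basic Proof Steps

**Step 1.** Each deletion is, up to a small error, an ascent step for a potential. Hence random prompts from earlier pools are never much better than the output.

**Step 2.** Under coverage, a valuable candidate can be deleted only when many others help its records.

**Step 3.** Crowding a record quickly uses up part of the total rise of the potential. Crowding it slowly occupies part of the potential for a long time. Balancing these costs gives the square root.

## III. Guarantees for CSV Elimination

### A. Submodular Utilities

**Proposition 2.** *(Submodular Guarantee) For every monotone submodular $U$ and $1\le k<n$, Algorithm 1 with CSV satisfies*
$$\mathrm{OPT}\le\Big[1+2(1+\ln k)\big(\lceil\log_2(n/k)\rceil+3\big)\Big]U(D_k).$$

*Proof.* We use a truncated Hart–Mas-Colell potential [7], $\Psi(A)=\sum_{j=1}^k\mu_j(A)/j$. Concavity and monotonicity of $\mu_j$ give $\mu_k\le\Psi\le(1+\ln k)\mu_k$.

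Let $i$ be deleted from $A=D_m$, and put $A'=D_{m-1}$. Conditioning on whether a random $j$-set contains $i$ gives
$$\mu_j(A')-\mu_j(A)=\frac jm\big(\mu_j(A')-\mu_{j-1}(A')-\Delta_{j-1}(i,A)\big).$$
Divide by $j$ and sum to obtain $\Psi(A')-\Psi(A)=(\mu_k(A')-\phi_i(A))/m$. The case $j=k$, together with $k\Delta_{k-1}\le\phi_i$, also gives $\mu_k(A')\ge\mu_k(A)-\phi_i(A)/m$.

By (1), $\phi_i(A)\le\mu_k(A)\le\Psi(A)$. Hence $\Psi(A')\ge(1-m^{-2})\Psi(A)$. Since $\prod_{m\ge2}(1-m^{-2})=1/2$, every pool satisfies
$$\mu_k(D_m)\le\mu^*:=2(1+\ln k)U(D_k).$$

For $0\le t<\lceil\log_2(n/k)\rceil$, put $M=\lfloor n2^{-t}\rfloor$. Let $R_t$ contain each member of $D_M$ independently with probability $k/M$. Concavity gives $\mathbb E\,U(R_t)\le\mu^*$.

Suppose $o\in O$ is deleted from $D_m$, with $m$ in block $t=t(o)$. The size $Y$ of $R_t\cap(D_m\setminus\{o\})$ is binomial, and $\mathbb E[1/(Y+1)]\le M/(mk)\le2/k$. Given $Y$, this set is uniform. Therefore
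$$\mathbb E\,U(o\mid R_t)\le\mathbb E\,\Delta_Y(o,D_m)\le\mathbb E\frac{\phi_o(D_m)}{\min\{Y+1,k\}}\le\frac{3\mu^*}k.$$
Finally, take expectations in the submodular inequality
$$\mathrm{OPT}\le U(D_k)+\sum_tU(R_t)+\sum_{o\in O\setminus D_k}U(o\mid R_{t(o)}).\qquad\square$$

### B. Rewriting CSV Based on Crowding

Now let $U$ be a coverage utility. The *crowding* of record $v$ in $D_m$ is its expected number of helpers in a random $k$-set:
$$x_v(m)=\frac km\,\big|\{i\in D_m:v\in V_i\}\big|.$$
For $m'\le m$ we have $x_v(m')\le(m/m')x_v(m)$. For a size weighting $\alpha$ and arguments in $[0,k]$, define
$$f(x)=\frac1k\sum_{j<k}\alpha_j\Big(1-\frac xk\Big)^j,\qquad p(x)=\int_0^xf,\qquad G(X,x)=p(x)+f(x)(X-x)-p(X).$$
Since $f$ is nonincreasing, $p$ is concave and $G\ge0$.

**Proposition 3.** *(Scores under Coverage) Consider the $\beta$-trimmed CSV with $6\le\beta\le k$.*

*(a) We have $f(x)\le\min\{1,1/x\}$, $|f'(x)|\le4/(1+x)^2$ and $p(k)\le1+\ln\beta$.*

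*(b) If $1+x\le\beta/3$, then $f(x)\ge\frac1{2(1+x)}$ and $|f'(x)|\ge\frac1{18(1+x)^2}$. Consequently $p(x)\ge\frac12\ln\min\{1+x,\beta/3\}$ on $[0,k]$.*

*(c) For $m\ge2k$ there is a function $f_m$ such that*
$$\phi_i(D_m)=k\sum_{v\in V_i}w_vf_m(x_v(m)),\qquad |f_m(x)-f(x)|\le\frac{C_1k}{m(1+x)^2}.$$

*Proof.* Without trimming, the function is $F(x)=(1-(1-x/k)^k)/x$, which lies between $1/(1+x)$ and $\min\{1,1/x\}$. Differentiation gives
$$-F'(x)=x^{-2}\Pr[\mathrm{Bin}(k,x/k)\ge2]\le\min\{1/2,x^{-2}\}.$$
Split the trials into two parts of size at least $k/3$ and require a success in each. This gives $-F'(x)\ge1/(3+x)^2$.

Trimming removes fewer than $k/\beta$ initial terms. It lowers $F$ by at most $1/\beta$ and $-F'$ by at most $1/(2\beta^2)$. Also $p(k)=\sum_j\alpha_j/(j+1)\le1+\ln\beta$. This proves (a) and (b).

For (c), consider a record with $a\ge1$ helpers, one of which is $i$. Put $\theta=a/m=x/k$. A random $j$-subset of $D_m\setminus\{i\}$ misses the other helpers with probability
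$$q_j=\prod_{l=1}^j\Big(1-\frac{a-1}{m-l}\Big)_+ .$$
Set $f_m(x)=k^{-1}\sum_j\alpha_jq_j$ at these points, and $f_m=f$ elsewhere. Each factor differs from $1-\theta$ by at most $2(1+j\theta)/m$, and both are at most $e^{1/m-\theta}$. Hence
$$|q_j-(1-\theta)^j|\le\frac Cm\,j(1+j\theta)e^{-j\theta}.$$
The sum over $j<k$ is $O(\min\{k^2,\theta^{-2}\}/m)$, as required. □

### C. Coverage Utilities

Define
$$\Lambda_\beta=\frac{\min\{\ln\beta,L\}\sqrt L}{(\ln L)^{3/2}}.$$

**Proposition 4.** *(Coverage Guarantee) Let $L$ exceed a sufficiently large absolute constant, and let $L\le\beta\le k$. On a coverage utility, every $\epsilon$-accurate run with the $\beta$-trimmed CSV satisfies*
$$\mathrm{OPT}\le C\Lambda_\beta\big(U(D_k)+\epsilon L\big).$$

*Proof.* Let $K\ge\max\{2,4C_1\}$ be an absolute integer constant, fixed below. Let $T$ be the largest integer with $n2^{-T}\ge Kk$. Put $m_*=\lfloor n2^{-T}\rfloor$ and $U_*=U(D_{m_*})$. Blocks $0,\dots,T-1$ partition the integers in $(m_*,n]$, and $T=O(L)$.

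**The last deletions.** By (1), the average score in $D_m$ is at most $U(D_m)$. At least $k/2$ sizes have weight one, so the deleted candidate satisfies
$$\tfrac k2\,U(i\mid D_{m-1})\le\phi_i(D_m)\le U(D_m)+\epsilon.$$
Thus $U(D_{m-1})+\epsilon\ge(1-2/k)(U(D_m)+\epsilon)$. Since $m_*<2Kk$,
$$U_*=O(U(D_k)+\epsilon).\tag{2}$$

**The potential rises.** For $m_*\le m\le n$, put
$$P_m=\sum_vw_vp(x_v(m)),\qquad \xi_v(m)=\frac{x_v(m)}{1+x_v(m)},\qquad \nu=\max_m\sum_vw_v\xi_v(m).$$
Let $g_m\ge0$ be the average score in $D_m$ minus the minimum score. By Proposition 3(c), for $m'\le m$,
$$\frac1{m'}\sum_{i\in D_{m'}}\phi_i(D_m)=\sum_vw_v\,x_v(m')\,f_m(x_v(m)).\tag{3}$$
In particular, the average score in $D_m$ is at most $3\nu$.

Let $i$ be deleted from $D_m$, where $m>m_*$. The crowding of $v$ moves from $x$ to $x'$, with
$$x'-x=\frac{x-k\mathbf 1[v\in V_i]}{m-1},\qquad |x'-x|\le\frac k{m-1}\le\frac12.$$
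The corresponding change in $\xi$ has magnitude at least $|x'-x|/(2(1+x)^2)$. Taylor's theorem and Proposition 3(a,c) therefore give
$$p(x')-p(x)\ge f_m(x)(x'-x)-\frac{Ck}m|\xi'-\xi|.$$
Summing over records and using (3),
$$P_{m-1}-P_m\ge\frac{g_m-\epsilon}{m-1}-\frac{Ck}m\sum_vw_v|\xi_v(m-1)-\xi_v(m)|.$$

In one step, $\xi_v$ rises by at most $\xi_v(m)/(m-1)$. Its total variation within a block is at most its initial value plus twice its total rise. The weighted variation in each block is thus at most $5\nu$. The largest values of $k/m$ in the blocks sum to at most $2/K$. Hence, for $m_*\le a\le b\le n$,
$$P_a-P_b\ge\sum_{a<m\le b}\frac{g_m}{m-1}-\eta,\qquad \eta:=\frac{C_2\nu}K+\epsilon L,\tag{4}$$
where $C_2$ does not depend on $K$. Fix $K\ge8C_2$.

**The total rise is small.** Call a record *lost* if no member of $D_{m_*}$ helps it. Let $Q_m$ be the part of $P_m$ contributed by lost records. Put
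$$H=\min\{L,1+\ln\beta\},\qquad\Gamma=HU_*+\epsilon L.$$
A record that is not lost satisfies $p(x_v(m_*))-p(x_v(m))\le H$. Indeed, $p\le1+\ln\beta$, while $f(x)\le1/x$ and crowding grows by at most a factor $e^L$. Therefore
$$P_{m_*}-P_m\le HU_*-Q_m.\tag{5}$$

Proposition 3(b) gives $x/(1+x)\le4p(x)$. With (4) and (5), this yields
$$\nu\le U_*+4\max_mQ_m\le U_*+4HU_*+4\eta\le5\Gamma+\nu/2.$$
Using (4) and (5) once more,
$$\nu,\quad\eta,\quad\max_mQ_m,\quad\sum_{m>m_*}\frac{g_m}{m-1}\quad\text{are all }O(\Gamma).\tag{6}$$

**Crowding moves slowly.** In block $t$, choose $m_t$ minimizing $g_m$, and write $x_v^t=x_v(m_t)$. The sum of $1/(m-1)$ over a block is at least $1/4$, so $\sum_tg_{m_t}=O(\Gamma)$. Also $m_{t+1}\ge m_t/4$, so $x_v^{t+1}\le4x_v^t$. Define
$$\mathcal E_v=\sum_{t=0}^{T-2}G(x_v^{t+1},x_v^t),\qquad \mathcal T_v=\sum_{t=0}^{T-1}p(x_v^t).$$
Then
$$\sum_vw_v\mathcal E_v=P_{m_0}-P_{m_{T-1}}+\sum_t\sum_vw_vf(x_v^t)(x_v^{t+1}-x_v^t).$$
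The first difference is at most $\eta$, by (4). Replacing $f$ by $f_{m_t}$ changes the double sum by $O(\nu\sum_tk/m_t)=O(\Gamma)$.

After this replacement, (3) identifies the inner sum as the mean of $\phi(D_{m_t})$ over $D_{m_{t+1}}$ minus its mean over $D_{m_t}$. The excess of a score over the minimum is nonnegative and has mean $g_{m_t}$. On a subset containing at least a quarter of the pool, its mean is at most $4g_{m_t}$. So the inner sum is at most $3g_{m_t}$. Together with (6), we obtain
$$\sum_vw_v\mathcal E_v=O(\Gamma),\qquad\sum_{v\text{ lost}}w_v\mathcal T_v=O(L\Gamma).\tag{7}$$

**Few lost records are ever crowded.** Put $h=\frac14\ln L$ and $y=\ln(1+x)$. Call a lost record *crowded* if $y_v(m)>h+\ln4$ for some $m>m_*$. If $m$ lies in block $0$, then $y_v(n)>h$. Otherwise $y_v^t>h$ for the preceding block $t$.

Records with $y_v(n)>h/2$ or $y_v^0>h/2$ have total weight $O(\nu)=O(\Gamma)$. For any other crowded record, let $t_2$ be the first index with $y_v^{t_2}>h$. Let $t_1$ be the last earlier index with $y_v^{t_1}\le h/2$, and put $\tau=t_2-t_1$.

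For $t_1\le t<t_2$ we have $1+x_v^{t+1}\le4e^h\le\beta/3$. On each upward step, Proposition 3(b) gives
$$G(x_v^{t+1},x_v^t)\ge\frac{(x_v^{t+1}-x_v^t)^2}{36(1+x_v^{t+1})^2}\ge c\,(y_v^{t+1}-y_v^t)^2.$$
The upward steps total at least $h/2$, so $\mathcal E_v\ge ch^2/(4\tau)$. Also $p(x_v^t)\ge h/4$ for $t_1<t\le t_2$, so $\mathcal T_v\ge\tau h/4$. Hence $\sqrt{\mathcal E_v\mathcal T_v}=\Omega(h^{3/2})$. By Cauchy–Schwarz and (7), the crowded records have total weight
$$O\big(\Gamma\sqrt L/(\ln L)^{3/2}\big).\tag{8}$$

**The remaining lost records.** Suppose $o\in O$ helps a lost record. Then $o$ is deleted from some $D_m$ with $m>m_*$, and its score there is at most $3\nu+\epsilon=O(\Gamma)$.

Each lost record that is not crowded has $1+x_v(m)\le4L^{1/4}$. Proposition 3(b,c) and $K\ge4C_1$ give $f_m(x_v(m))\ge1/(16L^{1/4})$. Such records in $V_o$ therefore have weight $O(L^{1/4}\Gamma/k)$.

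Sum over $o\in O$, and add (8) and the weight $U_*$ of the records that are not lost. This gives $\mathrm{OPT}=O(\Gamma\sqrt L/(\ln L)^{3/2})$. Now apply (2). □

**Discussion.** Exact scores are unnecessary. If $U\le1$, Hoeffding's inequality shows that $O(n^2k^2\epsilon^{-2}\log(n/\delta))$ sampled marginal contributions give an $\epsilon$-accurate run with probability $1-\delta$, for $0<\epsilon\le1$. Every evaluated prompt has at most $k$ examples.

## IV. Worst-Case Instances

**Proposition 5.** *(Matching Lower Bounds) Let $L$ exceed a sufficiently large absolute constant, and let $k\ge L$. For every size weighting there is a coverage utility on which Algorithm 1 has loss at least $c\sqrt{L/\ln L}$, however ties are broken. For the $\beta$-trimmed CSV with $L\le\beta\le k$, the loss is at least $c\Lambda_\beta$.*

The proof occupies this section. We force groups of decoys to leave in a prescribed order. Early groups crowd out the optimal candidates, one region at a time. Late groups exchange private value for redundant coverage of a single region.

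### A. Instance Settings

Rescale $\alpha$ so that $\sum_j\alpha_j=k$. This changes neither the algorithm nor ratios of values of $p$. We then have
$$f(0)=1,\qquad|f'|\le1,\qquad f(4)\ge e^{-5},\qquad p(1)\ge\tfrac12,\qquad xf(x)\le p(x).$$

**Parameters.** Set
$$N=\lfloor L/3\rfloor,\qquad R=\big\lfloor\min\{N/4,\log_2k-2\}\big\rfloor,$$
$$J=\Big\lfloor\tfrac15\sqrt{L/\ln L}\Big\rfloor,\qquad\ell=\lceil2J\ln J\rceil,\qquad Z=3J^2.$$
For large $L$, we have $2J\ell+1\le N/2$, $Z\le2^{R+2}\le k$ and $Z\le2^{N/4}$.

**Utility.** There are regions $e=0,\dots,J$, with weights $w_0=1$ and $w_e=w$ for $e\ge1$. Candidate $i$ has intensities $X_{ie}\in[0,k]$ and a bonus $b_i\ge0$. Define
$$U(S)=\sum_{e=0}^Jw_e\Big(1-\prod_{i\in S}(1-X_{ie}/k)\Big)+\frac1k\sum_{i\in S}b_i.$$
This is a coverage utility. Each bonus is a private record. Region $e$ has one record for each $A\subseteq D$, helped exactly by $A$, with weight $w_e\prod_{i\in A}(X_{ie}/k)\prod_{i\notin A}(1-X_{ie}/k)$.

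**Candidates.** For each $e\ge1$, there are $\lfloor k/J\rfloor$ *planted* candidates with intensity $J$ in region $e$. Their other intensities and their bonuses are zero. Taking all of them gives
$$\mathrm{OPT}\ge Jw(1-e^{-1/2})\ge Jw/3.\tag{9}$$

The other candidates are *decoys*, in groups $s=1,\dots,N$. Group $s\ge2$ has $k4^{2N-s}$ members. Group $1$ contains the rest, and is nonempty because $n\ge k16^N$. With $s_e=(2e-1)\ell+1$, the intensities of group $s$ are
$$X_{s0}=2^{(s-N+R)_+}-1,\qquad \ln(1+X_{se})=\frac{(\ell-|s-s_e|)_+}J\quad(e\ge1).$$
Each group has positive intensity in at most one region $e\ge1$, and only if $s\le N/2$. We choose $w$ and the decoy bonuses below.

**Stages.** A pool is in *stage* $t<N$ if the groups before $t$ are empty, group $t$ is nonempty, and all later groups are complete. Any planted candidates may be present. Let $x_e$ be the mean intensity in region $e$ among surviving decoys.

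Let $t+d$ be the group of a random surviving decoy. For $a\ge1$, $\Pr[d=a\mid d\ge1]\le4^{1-a}$, so $\mathbb E\,2^d\le4$. Jensen's inequality gives $\mathbb E\exp(d/J)\le\exp(2/J)$ and $\mathbb E\exp(-d/J)\ge\exp(-2/J)$. Therefore
$$1+x_0\le4(1+X_{t0}),\qquad\big|\ln(1+x_e)-\ln(1+X_{te})\big|\le2/J\quad(e\ge1).\tag{10}$$

### B. Cost Analysis

For $e\ge1$, let $E_{te}$ be the maximum of $G(X_{te},x_e)$ over pools in stage $t$. It depends only on the intensities. We claim that
$$\sum_tE_{te}\le200\,p(Z)/J.\tag{11}$$

If $t\ge s_e+\ell$, both arguments of $G$ vanish, so $E_{te}=0$.

If $t=s_e-\ell-b$ with $b\ge0$, then $X_{te}=0$. Using $\exp(a/J)-1\le2^{a+1}/J$, we obtain
$$x_e\le\sum_{a\ge1}4^{1-a-b}\,2^{a+1}/J=8\cdot4^{-b}/J.$$
Since $G(0,x)\le x^2/2$, these stages contribute at most $35/J^2$.

If $|t-s_e|<\ell$, put
$$I_t=\{z\ge0:|\ln(1+z)-\ln(1+X_{te})|\le2/J\}\subseteq[0,Z].$$
By (10), this interval contains both arguments of $G$. Its length is at most $5(1+z)/J$ for every $z\in I_t$. Hence $E_{te}\le\frac5J\int_{I_t}(1+z)|f'(z)|\,dz$. Each point lies in at most ten of these intervals. Integration by parts bounds their total contribution by
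$$\frac{50}J\int_0^Z(1+z)|f'(z)|\,dz\le\frac{50}J\big(1+p(Z)\big)\le\frac{150\,p(Z)}J.$$
This proves (11).

For region $0$, put $r_t=(X_{t+1,0}-X_{t0})f(4+4X_{t0})$ for $t<N$, and
$$\rho=\sum_{t<N}r_t=\sum_{a=0}^{R-1}2^af(2^{a+2}).$$
Then $e^{-5}\le\rho\le2^R$. Comparing the sum with an integral gives $p(2^{R+2})\le4+4\rho$, so
$$\rho\ge c\,p(2^{R+2}).\tag{12}$$

**Bonuses.** Set $w=\rho/(402\,p(Z))$ and
$$b_s=\frac sN+\sum_{u=s}^{N-1}\Big(r_u-w\sum_{e\ge1}E_{ue}\Big)-w\sum_{e\ge1}p(X_{se}).$$
For $s\le N/2$, (11) gives $b_s\ge\rho-201wp(Z)=\rho/2$. For $s>N/2$, all subtracted terms vanish. Thus every bonus is nonnegative, and $b_N=1$.

### C. End-to-End Behavior

**Scores.** In any stage, define
$$\sigma_i=b_i+\sum_{e=0}^Jw_eX_{ie}f(x_e).$$
This is the score obtained when the other members of a prompt are drawn independently from the surviving decoys, with repeats counted in the products.

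Couple these draws with the true draws, which are made without replacement from the pool minus $i$. At each draw, both conditional laws are uniform on sets missing at most $k$ members of the pool. The pool has at least $k4^N$ members, so the draws disagree with probability at most $2\cdot4^{-N}$.

All intensities are at most $2^{N/4}$, so one disagreement changes a product by at most $2^{N/4}/k$. Since $w\le2^{N/4}$,
$$|\phi_i-\sigma_i|\le2\cdot4^{-N}\,2^{N/2}(1+Jw)<\frac1{3N}.\tag{13}$$

**The groups leave in order.** In stage $t$, take $s>t$. The definition of the bonuses gives
$$\begin{aligned}\sigma_s-\sigma_t\ge{}&\frac1N+\Big[(X_{s0}-X_{t0})f(x_0)-\sum_{u=t}^{s-1}r_u\Big]\\&+w\sum_{e\ge1}\big[E_{te}-G(X_{te},x_e)+G(X_{se},x_e)\big].\end{aligned}$$
The first bracket is nonnegative because (10) implies $f(x_0)\ge f(4+4X_{u0})$ for $u\ge t$. The other brackets are nonnegative by the definition of $E_{te}$ and $G\ge0$.

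By (13), the deleted candidate is either planted or in group $t$. The run therefore passes through stages $1,\dots,N-1$ in order.

**The planted candidates are deleted.** In stage $t=s_e$, (10) gives $J^2/2\le x_e\le Z$. A planted candidate of region $e$ then has
$$\sigma_i=wJf(x_e)\le2wp(Z)/J\le\rho/4.$$
Every decoy has $\sigma\ge\sigma_t\ge b_t\ge\rho/2$. By (13) and $\rho\ge e^{-5}$, no decoy is deleted in this stage while such a planted candidate survives.

**The loss.** The output consists of $k$ members of group $N$, so its utility is at most $w_0+b_N=2$. By (9) and (12),
$$\frac{\mathrm{OPT}}{U(D_k)}\ge\frac{Jw}6\ge cJ\,\frac{p(2^{R+2})}{p(Z)}.$$
The last ratio is at least one, which proves the bound for every size weighting.

For the trimmed CSV, return to the original scaling of $\alpha$. Proposition 3 gives $p(Z)=O(\ln L)$. Since $2^{R+2}\ge\min\{2^{N/4},\beta/2\}$, it also gives $p(2^{R+2})=\Omega(\min\{\ln\beta,L\})$. The loss is therefore $\Omega(\Lambda_\beta)$. □

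Propositions 4 and 5 give contribution (ii) with $\beta=k$, and contribution (iii) with $\beta=L$.

## V. Related Work

**Shapley-based selection.** CSV was introduced for example selection in [1]. The $K$-Shapley value of Sharma et al. [8] agrees with it up to scaling. Wang et al. [4] and Chi et al. [5] analyze a single ranking, and Tian et al. [9] change how per-record values are aggregated. Balkanski et al. [10] obtain a polynomial loss, or a curvature-dependent one, from a single estimate of expected marginal contributions. Our guarantees need no curvature assumption. Reweighting or restricting coalition sizes is an established idea [11], [12]. Here we identify an order-optimal choice for elimination under coverage.

**Backward elimination.** The closest algorithm is that of Cohen et al. [3], who eliminate features using Shapley estimates from coalitions of bounded size. We know of no earlier worst-case ratio for this rule. Hu et al. [13] study the benefits of recomputing influence scores. Chrobak et al. [14] place the loss of reverse greedy for metric $k$-median between $\Omega(\log n/\log\log n)$ and $O(\log n)$. Balkanski and Singer [15] obtain logarithmic loss by discarding elements whose expected marginal contribution is below a threshold. The union of random sets in Proposition 2 follows their argument.

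**Potential arguments.** Our potentials adapt that of Hart and Mas-Colell [7]. Concave functions of coverage multiplicities also underlie the local search of Filmus and Ward [16]. Multiplying a movement cost by an occupation cost, as in the proof of (8), is a discrete form of the Modica–Mortola argument [17]. The new steps are the movement bound (7) for lowest-score deletion and the bonus construction that attains it.

## VI. Conclusion

For monotone submodular utilities, truncating the Shapley value at the prompt size turns the worst-case loss of recursive elimination from polynomial into polylogarithmic. For coverage utilities with large $L=\ln(n/k)$ and $k\ge L$, we determined that loss up to constants and found an order-optimal fixed size weighting.

For general submodular utilities a gap remains between Propositions 2 and 5. Our lower bound also leaves open weightings that change with the pool. The results are asymptotic, and we have not tested how closely LLM accuracy follows either utility model.
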